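\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The iterates of safeguarded and arc-search BFGS algorithms converge on
nonconvex Kurdyka--\L ojasiewicz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to globalize the BFGS algorithm for nonconvex problems is to mix a multiple of the step into the gradient difference. The known guarantee is that a subsequence of the gradients tends to zero. Convergence of the iterates has had to be assumed, or deduced from an assumed bound on the BFGS matrices. We prove it without either assumption. On every twice continuously differentiable Kurdyka--\L ojasiewicz function with a bounded level set, and so on every real analytic one, safeguarded BFGS with Armijo backtracking along a line or an elliptic arc generates a path of finite length that ends at a stationary point. The rates are those known for steepest descent, and a variant that needs no curvature estimates is superlinear whenever the limit is a nondegenerate minimizer. The main tool is a new trace inequality for the inverse BFGS matrices. We also show that the safeguard alone is not enough: for a coercive function with a Lipschitz gradient, the inverse matrices can be unbounded and the iterates can have a nonstationary cluster point.
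\end{abstract}

{\bf keywords:} BFGS algorithm, arc-search, Kurdyka--\L ojasiewicz inequality, global convergence, superlinear convergence, nonconvex optimization.

\section{Introduction}

Powell \cite{powell76} proved that the BFGS algorithm with a Wolfe line search converges on convex functions, and explicit rates are now available \cite{djyz26,jjm24}. On nonconvex functions the algorithm can fail \cite{dai02,diao26,mascarenhas04}, even on a polynomial \cite{dai13}. A common remedy replaces the gradient difference $y_k$ in the update by a nonnegative combination $z_k$ of $y_k$ and the step $s_k$. Li and Fukushima \cite{lf01} add a multiple of $s_k$ to $y_k$. The self-correcting method of Curtis \cite{curtis16} and the robust BFGS method of Yang \cite{yang24} use a convex combination whose curvature lies between two bounds $m$ and $M$. Recently, Yang \cite{yang26} combined this safeguard with a search along an elliptic arc.

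The global theory of these methods rests on the trace and determinant estimates of Powell and of Byrd and Nocedal \cite{bn89}. They show that a fixed fraction of the search directions are good, and hence that $\liminf\|\nabla f(x_k)\|=0$. They say little about the other steps, and they allow the inverse matrices to grow exponentially. The superlinear convergence theorems therefore carry hypotheses on the run itself. In \cite{lf01} the iterates are assumed to converge. The main theorem of \cite{yang26} assumes that $\sum\|x_k-\bar x\|<\infty$ and $\|s_k\|=o(k^{-1-\epsilon})$, and each of these already implies convergence.

For steepest descent, convergence of the iterates follows from the Kurdyka--\L ojasiewicz (KL) inequality \cite{kurdyka98,loj63}, which holds for all analytic and all semialgebraic functions. This theory \cite{ama05,ab09,abs13} needs an angle condition, or sufficient decrease and relative error conditions, at every iteration. Its extensions to variable metric and quasi-Newton methods accordingly assume bounds on the matrices or on the search directions \cite{fgp15,stp17}. We show in Section~\ref{sec:example} that the safeguard does not keep the matrices bounded.

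The goal of this paper is to prove that the iterates converge nevertheless. The results are as follows.
\begin{itemize}
\item[1.] Let $B_k$ be the BFGS matrices, $g_k$ the gradients and $d_k=-B_k^{-1}g_k$. For line searches, Powell's trace argument gives the first of the estimates
\begin{equation}\label{twoTraces}
\sum_{j<k}\frac{\|B_jd_j\|^2}{d_j^{\T}B_jd_j}=O(k),
\qquad
\sum_{j<k}\frac{\|d_j\|^2}{d_j^{\T}B_jd_j}=O(k).
\end{equation}
We prove the second one, for lines and arcs, under a mild condition on the steps (Theorem~\ref{thm:trace}). The determinant argument bounds only the sum of the logarithms of its terms.
\item[2.] On KL functions the whole sequence converges to a stationary point, with finite length and with the usual KL rates (Theorem~\ref{thm:main}). The safeguard and the direction in which the arc bends may be chosen freely, and no Wolfe search is needed. Superlinear convergence follows with no summability hypothesis (Theorem~\ref{thm:super}) and with no knowledge of $m$ and $M$ (Theorem~\ref{thm:free}).
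\item[3.] Without the KL property, $\liminf\|\nabla f(x_k)\|=0$ cannot be improved to $\lim\|\nabla f(x_k)\|=0$ (Theorem~\ref{thm:example}). This contrasts with steepest descent, all of whose cluster points are stationary.
\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first convergence theorem for the iterates of a full-memory BFGS method on nonconvex KL functions in which bounds on the matrices or directions are neither assumed nor enforced. The closest precedent for our trace inequality is Powell's analysis of the DFP method with exact line searches on convex functions \cite{powell71}, which also uses the traces of both a matrix and its inverse.

Throughout the paper, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_B^2=v^{\T}Bv$, and $A\succeq0$ means that $A$ is positive semidefinite. A subscript denotes the iteration. When we discuss a single iteration we drop the subscript $k$ and write $+$ for $k+1$. The letter $C$ denotes positive constants that do not depend on the iteration.

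Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:analysis} proves its convergence. Section~\ref{sec:impl} treats the choice of $m$ and $M$ and other step size rules. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:concl} concludes.

\section{The safeguarded arc-search BFGS method}\label{sec:method}

We consider the problem $\min f(x)$, where $f:\R^n\to\R$ is differentiable and need not be convex.

\begin{definition}
The function $f$ has the KL property at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1
\quad\text{if } x\in U \text{ and } 0<f(x)-f(\bar x)<\eta .
\]
It has exponent $\theta\in[\frac12,1)$ at $\bar x$ if one can take $\varphi(u)=Cu^{1-\theta}$.
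\end{definition}

The algorithm has parameters $0<m<1<M$, $\sigma_1\in(0,\frac12)$ and $\sigma_2\in[1,\infty]$. We write $\kappa=M/m$.

\medskip
{\bf Assumptions:}
\begin{itemize}
\item[1.] The level set ${\cal L}=\{x:f(x)\le f(x_0)\}$ is bounded and $\nabla f$ is locally Lipschitz continuous.
\item[2.] The function $f$ has the KL property at every point of ${\cal L}$.
\item[3.] Either $f$ is twice continuously differentiable, or $\sigma_2<\infty$.
\end{itemize}
We fix $L\ge1$ such that $\|\nabla f\|\le L$ on ${\cal L}$ and $\nabla f$ is $L$-Lipschitz on the set of points within distance one of the convex hull of ${\cal L}$.

\begin{remark}
None of the assumptions involves the iterates. A real analytic function has an exponent $\theta<1$ at every point \cite{loj63}, and a $C^1$ function definable in an o-minimal structure has the KL property \cite{kurdyka98}. At a nonstationary point, or at a stationary point with a nonsingular Hessian, one can take $\theta=\frac12$.
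\end{remark}

Given $x_k$ and $B_k\succ0$, let
\[
g_k=\nabla f(x_k),\qquad H_k=B_k^{-1},\qquad d_k=-H_kg_k,\qquad h_k=g_k^{\T}H_kg_k .
\]
Following \cite{yang26}, the step is taken on the arc
\begin{equation}\label{arc}
s(\alpha)=\sin(\alpha)\,d_k-(1-\cos(\alpha))\,\dot d_k,\qquad 0<\alpha\le\pi/2 .
\end{equation}
The vector $\dot d_k$ may have any direction, but it is scaled so that
\begin{equation}\label{scale}
\max\left\{\|\dot d_k\|_{B_k}^2,\ m\|\dot d_k\|^2,\ \|B_k\dot d_k\|^2/M\right\}\le h_k/4 .
\end{equation}
The choice $\dot d_k=0$ gives a line search. A step $s$ is accepted if
\begin{subequations}\label{tests}
\begin{align}
f(x_k+s)&\le f(x_k)+\sigma_1g_k^{\T}s,\label{armijo}\\
\nabla f(x_k+s)^{\T}s&\le\sigma_2|g_k^{\T}s|.\label{slope}
\end{align}
\end{subequations}
If $\sigma_2=\infty$, only the Armijo condition (\ref{armijo}) remains. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the update uses any vector
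\begin{equation}\label{zk}
z_k=\gamma_ks_k+\beta_ky_k,\qquad \gamma_k\ge0,\quad 0\le\beta_k\le1,
\end{equation}
that satisfies the safeguard
\begin{equation}\label{safe}
m\|s_k\|^2\le r_k,\qquad \|z_k\|^2\le Mr_k,\qquad\text{where } r_k=z_k^{\T}s_k .
\end{equation}
The vector $z_k=s_k$ always qualifies. The BFGS update and its inverse form are
\begin{equation}\label{update}
B_+=B-\frac{Bss^{\T}B}{s^{\T}Bs}+\frac{zz^{\T}}{r},\qquad
H_+=WHW^{\T}+\frac{ss^{\T}}{r},\qquad W=I-\frac{sz^{\T}}{r}.
\end{equation}
Here $W$ is a projector with $Ws=0$ and $\|W\|\le\|s\|\|z\|/r\le\sqrt\kappa$.

\begin{algorithm}\label{alg} {\bf Safeguarded arc-search BFGS.}
Choose $x_0$ and $B_0\succ0$. For $k=0,1,2,\ldots$
\begin{itemize}
\item[1.] If $g_k=0$, stop. Otherwise compute $d_k$ and choose $\dot d_k$ satisfying (\ref{scale}).
\item[2.] Let $t_k$ be the first number in $1,\frac12,\frac14,\ldots$ for which $s_k=s(\arcsin t_k)$ satisfies (\ref{tests}). Set $x_{k+1}=x_k+s_k$.
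\item[3.] Choose $z_k$ satisfying (\ref{zk}) and (\ref{safe}), and apply (\ref{update}).
\end{itemize}
\end{algorithm}

For superlinear convergence we will also use the following rule from \cite{yang26}:
\begin{equation}\label{rule}
\text{if $z_k=y_k$ satisfies (\ref{safe}), then take $z_k=y_k$ and $\dot d_{k+1}=0$.}
\end{equation}

\begin{remark}
The case $\beta_k=1-\gamma_k$ is the update of \cite{curtis16,yang24,yang26}. The case $\beta_k=1$ is the update of \cite{lf01}, with a bounded shift that keeps $r_k/\|s_k\|^2$ away from zero. Algorithm~\ref{alg} differs from the algorithm of \cite{yang26} in two ways. It backtracks instead of requiring the Wolfe conditions, and (\ref{scale}) replaces the heuristic rescaling of $\dot d_k$ used there. Both formulas for $\dot d_k$ in \cite{yang26} are allowed after this scaling. The linear algebra costs $O(n^2)$ operations per iteration.
\end{remark}

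\section{Convergence analysis}\label{sec:analysis}

In this section Assumption 1 holds and $g_k\ne0$ for all $k$. We write
\[
\delta_k=-g_k^{\T}s_k,\qquad a_k=\frac{\|g_k\|^2}{h_k},\qquad b_k=\frac{\|d_k\|^2}{h_k},\qquad
\bar b_k=b_k+\frac1m,\qquad q_k=\frac{s_k^{\T}B_ks_k}{\|s_k\|^2}.
\]
Thus $a_k$ and $b_k$ are the terms of the two sums in (\ref{twoTraces}). Since $1-\cos(\alpha)\le\sin^2(\alpha)$ on $(0,\pi/2]$, a trial step with $t=\sin(\alpha)$ has the form
\begin{equation}\label{e}
s=t(d+e),\qquad
\max\left\{\|e\|_B,\ \sqrt m\,\|e\|,\ \|Be\|/\sqrt M\right\}\le\tfrac12t\sqrt h .
\end{equation}

\begin{lemma}\label{lem:step}
The backtracking terminates, and every iteration satisfies
\begin{gather}
|g^{\T}e|\le\tfrac12th\le\delta\le\tfrac32th,\qquad \|s\|^2\le4t\delta\bar b,\label{stepA}\\
\delta\ge\frac{\|g\|^2}{16La\bar b}.\label{stepB}
\end{gather}
\end{lemma}
\begin{proof}
Consider any trial step. We have $|g^{\T}e|\le\sqrt h\,\|e\|_B\le th/2$ and $\delta=t(h-g^{\T}e)$. Also $\|s\|^2\le2t^2(\|d\|^2+\|e\|^2)\le2t^2h\bar b$. This proves (\ref{stepA}).

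If $t\le1/(4L\bar b)$, then $L\|s\|^2\le\delta\le\|g\|\|s\|$, so $\|s\|\le1$. The Lipschitz condition then gives $f(x+s)\le f(x)-\delta/2$ and $\nabla f(x+s)^{\T}s\le0$, and the step is accepted. Hence the accepted step has $t\ge1/(8L\bar b)$. Since $h=\|g\|^2/a$, (\ref{stepB}) follows.
\end{proof}

The next lemma adapts \cite[Theorem 2.1]{bn89} to steps that are not parallel to $d_k$. Let $\psi(X)=\tr X-\ln\det X$, which is positive for $X\succ0$.

\begin{lemma}\label{lem:good}
There is an absolute constant $c_0$ such that, if $k\ge\psi(B_0/M)$, at least half of the indices $j<k$ satisfy $a_j\bar b_j\le c_0\kappa^4$.
\end{lemma}
\begin{proof}
Let $\hat q=\|Bs\|^2/s^{\T}Bs$, so that $\hat q\ge q$. By (\ref{safe}) and (\ref{update}),
\[
\tr B_+\le\tr B-\hat q+M,\qquad \det B_+=\frac{r}{s^{\T}Bs}\det B\ge\frac mq\det B .
\]
Hence $\psi(B_+/M)\le\psi(B/M)-\xi+1+\ln\kappa$, where $\xi=\hat q/M-\ln(q/M)>0$. The mean of $\xi_0,\ldots,\xi_{k-1}$ is therefore at most $2+\ln\kappa$, and at least half of these numbers are at most $4+2\ln\kappa\le4\kappa$.

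For such an index, $1/q\le\exp(4)\kappa^2$. Also $\hat q\le8\kappa^2$, because $\xi\ge\hat q/M-\ln(\hat q/M)\ge\hat q/(2M)$. By (\ref{e}), $\|d+e\|_B\le\frac32\sqrt h$. Thus
\begin{align*}
\|d\|&\le\|d+e\|+\|e\|\le\tfrac32\sqrt{h/q}+\tfrac12\sqrt{h/m},\\
\|g\|&\le\|B(d+e)\|+\|Be\|\le\tfrac32\sqrt{\hat qh}+\tfrac12\sqrt{Mh}.
\end{align*}
So $a$ and $\bar b$ are each at most an absolute constant times $\kappa^2$.
\end{proof}

We call an index $j$ \emph{good} if $a_j\bar b_j\le c_0\kappa^4$. Since $\sum\delta_k<\infty$ by (\ref{armijo}), the two lemmas give the familiar conclusion
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|g_k\|=0 .
\end{equation}

We now turn to the other indices. The oblique projector $W$ may multiply $\|H\|$ by $\kappa$ at each update. To see that this cannot go on, we remove the search direction from $H$ and study
\[
K_k=H_k-\frac{d_kd_k^{\T}}{h_k}.
\]
This matrix satisfies $K_k\succeq0$ and $K_kg_k=0$. Define
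\begin{gather*}
p=\gamma s-\beta g,\qquad \omega=p^{\T}s=\gamma\|s\|^2+\beta\delta>0,\\
Q=I-\frac{sp^{\T}}{\omega},\qquad D=I-\frac{\gamma ss^{\T}}{\omega},\qquad R=I+\frac{\beta sg_+^{\T}}{\omega}.
\end{gather*}
Note that $0\preceq D\preceq I$. The following identity shows that $K$ is propagated by the contraction $D$ in place of $W$.

\begin{lemma}\label{lem:identity}
Every iteration satisfies
\begin{equation}\label{identity}
K_++\frac{(Rd_+)(Rd_+)^{\T}}{h_+}=DKD+Y,\qquad
Y=\frac{(Qe)(Qe)^{\T}}{h}+\frac{r}{\omega^2}\,ss^{\T},
\end{equation}
and
\begin{equation}\label{bplus}
b_+\le2\kappa\,\frac{\|Rd_+\|^2}{h_+}+\frac2m .
\end{equation}
\end{lemma}
\begin{proof}
We compute $RH_+R^{\T}$ in two ways. Since $g_+^{\T}K_+=0$, we have $RK_+=K_+$. So $RH_+R^{\T}$ equals the left side of (\ref{identity}).

On the other hand, (\ref{zk}) says that $z=p+\beta g_+$, so $R=Q+sz^{\T}/\omega$. Using $H_+z=s$, $Qs=0$ and $QW=Q$, we get
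\[
RH_+R^{\T}=QH_+Q^{\T}+\frac{r}{\omega^2}ss^{\T}=QHQ^{\T}+\frac{r}{\omega^2}ss^{\T}.
\]
Now $H=K+dd^{\T}/h$. We have $QK=DK$ because $g^{\T}K=0$, and $Qd=-Qe$ because $Qs=0$. This proves (\ref{identity}).

Since $WR=W$, we have $d_+=WRd_++(z^{\T}d_+/r)s$. Moreover,
\[
|z^{\T}d_+|=|s^{\T}g_+|\le\|s\|_{B_+}\sqrt{h_+}=\sqrt{rh_+}.
\]
Hence $\|d_+\|\le\sqrt\kappa\,\|Rd_+\|+\sqrt{h_+/m}$, which gives (\ref{bplus}).
\end{proof}

Let $\Theta=1+\sigma_2$ if $\sigma_2<\infty$, and $\Theta=4$ otherwise. We call a step \emph{regular} if $r\le\Theta\omega$. If $\sigma_2<\infty$, every step is regular, because (\ref{slope}) gives $y^{\T}s\le(1+\sigma_2)\delta$.

\begin{theorem}[Inverse trace inequality]\label{thm:trace}
A regular step has $\tr Y\le4\Theta^2/m$. If the steps $k_0,\ldots,k-1$ are regular, then
\begin{equation}\label{dual}
\tr K_k+\frac1{2\kappa}\sum_{j=k_0+1}^{k}b_j\le\tr H_{k_0}+\frac{5\Theta^2}{m}(k-k_0).
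\end{equation}
\end{theorem}
\begin{proof}
For a regular step, $\|s\|^2\le r/m\le\Theta\omega/m$. Hence $r\|s\|^2/\omega^2\le\Theta^2/m$. Next, $Qe=De+\beta(g^{\T}e)s/\omega$. Using (\ref{e}), (\ref{stepA}) and $\beta\delta\le\min\{\omega,\delta\}$, we obtain
\[
\|Qe\|\le\|e\|+\frac{\|s\|}{\sqrt\omega}\,\frac{\beta\delta}{\sqrt\omega}
\le\frac12\sqrt{\frac hm}+\sqrt{\frac{\Theta}{m}}\sqrt{\frac{3h}{2}}
\le\sqrt{\frac{3\Theta h}{m}}.
\]
So $\tr Y\le4\Theta^2/m$. Take traces in (\ref{identity}) and use $\tr(DKD)\le\tr K$ and (\ref{bplus}). This gives
\[
\tr K_++\frac{b_+}{2\kappa}\le\tr K+\frac{4\Theta^2}{m}+\frac1{\kappa m}.
\]
Summing over the steps proves (\ref{dual}).
\end{proof}

In particular, $\tr H_k=\tr K_k+b_k$ grows at most linearly along regular steps. A single $b_k$ may still be of order $k$, so the usual step-by-step KL argument does not apply. We group the steps by function value instead. Let
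\[
F_k=f(x_k)-\lim_{j\to\infty}f(x_j)>0,\qquad \epsilon_i=2^{-i},\qquad N_i=\min\{k:F_k\le\epsilon_i\},
\]
and let $J_i=\{k:N_{i-1}\le k<N_i\}$. By (\ref{armijo}),
\begin{equation}\label{block}
\epsilon_i<F_k\le2\epsilon_i\quad(k\in J_i),\qquad \sum_{k\in J_i}\delta_k\le2\epsilon_i/\sigma_1 .
\end{equation}

\begin{lemma}\label{lem:count}
Under Assumptions 1 and 2,
\[
\sum_i\sqrt{\epsilon_iN_i}<\infty\qquad\text{and}\qquad\sum_kF_k<\infty .
\]
If $f$ has exponent $\theta$ at every cluster point of $\{x_k\}$, then $N_i=O(i)$ for $\theta=\frac12$, and $N_i=O(\epsilon_i^{1-2\theta})$ for $\theta>\frac12$.
\end{lemma}
\begin{proof}
The cluster points form a compact set on which $f$ is constant. As in \cite{bst14}, cover this set by finitely many KL neighborhoods and add the corresponding functions $\varphi$. The sum, again denoted by $\varphi$, satisfies $\varphi'(F_k)\|g_k\|\ge1$ for all large $k$. Since $\varphi'$ is nonincreasing, there is an $i_0$ such that
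\begin{equation}\label{gradLow}
\|g_k\|\ge1/\varphi'(\epsilon_l)\qquad(k\in J_l,\ l\ge i_0).
\end{equation}
By (\ref{stepB}), (\ref{block}) and (\ref{gradLow}), the block $J_l$ contains at most $C\kappa^4\epsilon_l\varphi'(\epsilon_l)^2$ good indices. As $N_i\to\infty$, Lemma~\ref{lem:good} gives, for all large $i$,
\begin{equation}\label{count}
N_i\le2N_{i_0}+C\kappa^4\sum_{l=i_0}^{i}\epsilon_l\varphi'(\epsilon_l)^2 ,
\end{equation}
where $C$ depends only on $L$ and $\sigma_1$. The bounds for a given exponent follow at once.

In general, concavity gives $\epsilon_l\varphi'(\epsilon_l)\le2(\varphi(\epsilon_l)-\varphi(\epsilon_{l+1}))$. Therefore
\[
\sum_{i\ge i_0}\sqrt{\epsilon_i}\sum_{l=i_0}^{i}\sqrt{\epsilon_l}\,\varphi'(\epsilon_l)
\le4\sum_{l\ge i_0}\epsilon_l\varphi'(\epsilon_l)\le8\varphi(\epsilon_{i_0}).
\]
By (\ref{count}) and the subadditivity of the square root, $\sum\sqrt{\epsilon_iN_i}<\infty$. Finally, $\sum_{k\in J_i}F_k\le2\epsilon_iN_i$, and these numbers are summable as well.
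\end{proof}

When $\sigma_2=\infty$, a step can be irregular, and we have no additive bound on its effect on $\tr K$. However, such a step uses up a large eigenvalue of $H$. A determinant shows that regular steps cannot replace these eigenvalues fast enough.

\begin{lemma}\label{lem:irregular}
Under Assumptions 1--3, only finitely many steps are irregular.
\end{lemma}
\begin{proof}
We may suppose that $\sigma_2=\infty$, so $f\in C^2$. Choose $\rho>0$ such that $\nabla^2f$ varies by at most $m/2$ in norm on every segment of length at most $\rho$ in the convex hull of ${\cal L}$. Suppose $\|s\|\le\rho$. There are points $x'$ and $x''$ of the step with
\[
0\ge f(x_+)-f(x)=-\delta+\tfrac12s^{\T}\nabla^2f(x')s,\qquad y^{\T}s=s^{\T}\nabla^2f(x'')s .
\]
Hence $y^{\T}s\le2\delta+m\|s\|^2/2$. This gives $r\le2\omega+r/2$, so the step is regular. By (\ref{e}) and (\ref{stepA}), every step has $s^{\T}Bs\le\frac94t^2h\le\frac92\delta$. It follows that
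\begin{equation}\label{qsmall}
q_k\le C_1F_k\quad\text{for every irregular step},\qquad C_1=9/(2\sigma_1\rho^2).
\end{equation}

Let $\lambda_k=2C_1\kappa^{2n}F_k$. This sequence is decreasing, and it is summable by Lemma~\ref{lem:count}. For $X\succeq0$ let $\Pi_k(X)=\det(I+\lambda_kX)$. This quantity is nondecreasing in $X$ and nonincreasing in $k$. For $Z\succeq0$ and any square matrix $A$,
\begin{equation}\label{detRule}
\Pi_k(AXA^{\T}+Z)\le\max\{1,\|A\|\}^{2n}\exp(\lambda_k\tr Z)\,\Pi_k(X).
\end{equation}
Indeed, adding $Z$ increases $\ln\Pi_k$ by at most $\lambda_k\tr Z$, and $\Pi_k(AXA^{\T})=\Pi_k(X^{1/2}A^{\T}AX^{1/2})\le\Pi_k(\|A\|^2X)$.

Put $U_k=\Pi_k(K_k)$ and $V_k=\Pi_k(H_k)$, so that $1\le U_k\le V_k$. We claim that
\begin{align}
U_{k+1}&\le\exp(C\lambda_k)\,U_k&&\text{for a regular step},\label{d1}\\
V_{k+1}&\le\kappa^n\exp(C\lambda_k)\,U_k&&\text{for every step},\label{d2}\\
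V_{k+1}&\le\tfrac12\kappa^{-n}\exp(C\lambda_k)\,V_k&&\text{for an irregular step}.\label{d3}
\end{align}
Inequality (\ref{d1}) follows from (\ref{detRule}), $K_+\preceq DKD+Y$ and Theorem~\ref{thm:trace}. For (\ref{d2}), use $Wd=-We$ to write
\[
H_+=WKW^{\T}+\frac{(We)(We)^{\T}}{h}+\frac{ss^{\T}}r .
\]
The last two terms have total trace at most $2\kappa/m$, so (\ref{detRule}) applies.

For (\ref{d3}), let $\bar s=s/\|s\|$ and $P=I-\bar s\bar s^{\T}$. Then $W=WP$, so $H_+=W(PHP)W^{\T}+ss^{\T}/r$. Cramer's rule, in an orthonormal basis containing $\bar s$, gives
\[
\frac{\Pi_k(PHP)}{\Pi_k(H)}=\bar s^{\T}(I+\lambda_kH)^{-1}\bar s\le\frac{q_k}{\lambda_k}\le\tfrac12\kappa^{-2n},
\]
where we used (\ref{qsmall}). Now (\ref{detRule}) gives (\ref{d3}).

Let $i<j$ be consecutive irregular steps. Apply (\ref{d3}) to step $i$. If $j>i+1$, also use $U_{i+1}\le V_{i+1}$, apply (\ref{d1}) to steps $i+1,\ldots,j-2$, and apply (\ref{d2}) to step $j-1$. In both cases,
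\[
V_j\le\tfrac12\exp\Big(C\sum_{i\le l<j}\lambda_l\Big)V_i .
\]
If there were infinitely many irregular steps, $V_j$ would tend to zero along them. This contradicts $V_j\ge1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold. Every infinite sequence generated by Algorithm~\ref{alg} satisfies
\[
\sum_{k=0}^{\infty}\|x_{k+1}-x_k\|<\infty
\]
and converges to a point $\bar x$ with $\nabla f(\bar x)=0$. If $f$ has exponent $\frac12$ at $\bar x$, the convergence is R-linear. If $f$ has exponent $\theta\in(\frac12,1)$ at $\bar x$, then
\[
f(x_k)-f(\bar x)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad
\|x_k-\bar x\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:irregular} and Theorem~\ref{thm:trace}, $\sum_{j<k}\bar b_j\le Ck$ for all $k$. By (\ref{stepA}), (\ref{block}) and the Cauchy--Schwarz inequality,
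\begin{equation}\label{length}
\sum_{k\in J_i}\|s_k\|\le2\Big(\sum_{k\in J_i}\delta_k\Big)^{1/2}\Big(\sum_{k<N_i}\bar b_k\Big)^{1/2}\le C\sqrt{\epsilon_iN_i}.
\end{equation}
These bounds are summable by Lemma~\ref{lem:count}. Hence the path has finite length and $x_k$ converges. The limit is stationary by (\ref{liminf}).

The point $\bar x$ is now the only cluster point, so the last part of Lemma~\ref{lem:count} applies. For $k\ge N_i$ we have
\[
F_k\le\epsilon_i,\qquad \|x_k-\bar x\|\le C\sum_{l>i}\sqrt{\epsilon_lN_l}.
\]
If $\theta=\frac12$, the sum is $O(\sqrt i\,2^{-i/2})$, and $k\ge N_i$ holds with $i=\lfloor k/C\rfloor$. If $\theta>\frac12$, the sum is $O(\epsilon_i^{1-\theta})$, and $k\ge N_i$ holds for some $i$ with $\epsilon_i=O(k^{-1/(2\theta-1)})$. This proves the rates.
\end{proof}

These are the rates known for the proximal point method \cite{ab09} and for steepest descent. The next theorem shows that the summability hypotheses of \cite{yang26} hold automatically near a nondegenerate minimizer.

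\begin{theorem}\label{thm:super}
Let Assumptions 1--3 hold and let rule (\ref{rule}) be used. Suppose that the limit $\bar x$ satisfies $mI\prec\nabla^2f(\bar x)\prec MI$ and that $\nabla^2f$ is Lipschitz continuous near $\bar x$. Then $\sum\|x_k-\bar x\|<\infty$, the iteration is eventually classical BFGS with unit steps, and the convergence is Q-superlinear.
\end{theorem}
\begin{proof}
Let $G=\nabla^2f(\bar x)$. The exponent at $\bar x$ is $\frac12$, so $\sum\|x_k-\bar x\|<\infty$ by Theorem~\ref{thm:main}. For large $k$ we have $y_k=G_ks_k$, where $G_k$ is the mean Hessian along the step and $mI\prec G_k\prec MI$. Hence $y_k$ satisfies (\ref{safe}), and rule (\ref{rule}) gives $z_k=y_k$ and $\dot d_{k+1}=0$. The Lipschitz condition gives $\sum\|y_k-Gs_k\|/\|s_k\|<\infty$.

For BFGS updates with $y_k^{\T}s_k>0$ and $G\succ0$, this summability implies that $B_k$ and $H_k$ are bounded and that $\|(B_k-G)s_k\|=o(\|s_k\|)$ \cite[Theorem 3.2]{bn89}. Thus $d_k\to0$ and $g_k=-Gd_k+o(\|d_k\|)$. Taylor's theorem gives
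\[
f(x_k+d_k)-f(x_k)=\tfrac12g_k^{\T}d_k+o(\|d_k\|^2),\qquad \nabla f(x_k+d_k)=o(\|d_k\|).
\]
Since $\sigma_1<\frac12$, the step $t_k=1$ is eventually accepted. Then $\|g_{k+1}\|=o(\|g_k\|)$, which is Q-superlinear convergence because $G$ is nonsingular.
\end{proof}

\section{Implementation details}\label{sec:impl}

\subsection{Selection of $m$ and $M$}

Theorem~\ref{thm:super} needs $m$ and $M$ to enclose the spectrum of a Hessian that is not known in advance. In \cite{yang26} they are adjusted by a heuristic. Our estimates are polynomial in $\kappa$, so it is enough to relax the safeguard slowly.

\begin{theorem}\label{thm:free}
Let $f$ be real analytic with ${\cal L}$ bounded. Run Algorithm~\ref{alg} with $\sigma_2<\infty$ and rule (\ref{rule}), using $M_k=\ln(k+3)$ and $m_k=1/M_k$ in iteration $k$. Then the iterates have finite length and converge to a stationary point $\bar x$. If $\nabla^2f(\bar x)\succ0$, the convergence is Q-superlinear.
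\end{theorem}
\begin{proof}
Suppose the run is infinite. By compactness, one exponent $\theta\in(\frac12,1)$ serves at all cluster points. The first $N_i$ iterations satisfy (\ref{scale}) and (\ref{safe}) with the fixed values $M=1/m=\ln(N_i+3)$. Put $\kappa_i=\ln^2(N_i+3)$. For large $i$ we have $N_i\ge\psi(B_0/M)$, so the proof of (\ref{count}) gives
\[
N_i\le C\kappa_i^4\epsilon_i^{1-2\theta}.
\]
It follows that $\ln N_i=O(i)$ and $\kappa_i=O(i^2)$. All steps are regular, so (\ref{dual}) gives $\sum_{k<N_i}\bar b_k\le C\kappa_i^2N_i$. As in (\ref{length}), the steps of $J_i$ have total length $O(i^6\epsilon_i^{1-\theta})$. This is summable, so $x_k\to\bar x$.

For large $i$, at least $N_i/2$ of the indices $k<N_i$ have $\|g_k\|^2\le C\kappa_i^4\delta_k$. Hence $\min_{k<N_i}\|g_k\|^2\le C\kappa_i^4/N_i\to0$, and $\bar x$ is stationary.

If $\nabla^2f(\bar x)\succ0$, then $z_k=y_k$ and $\dot d_k=0$ for all large $k$. A tail of the sequence is then a run of Algorithm~\ref{alg} with fixed $m$ and $M$ that strictly enclose the spectrum of $\nabla^2f(\bar x)$. Theorem~\ref{thm:super} applies to this tail.
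\end{proof}

\subsection{Selection of the step size}

Line-search codes usually impose the strong Wolfe conditions together with a largest allowed step size \cite{mt94}. The next theorem covers them. It also covers strong Wolfe steps with no upper bound when all stationary points are nondegenerate.

\begin{theorem}\label{thm:wolfe}
Let Assumptions 1 and 2 hold, let $\sigma_2<\infty$ and let $\sigma_3\in(0,1)$. Replace Step 2 by any step $s_k=t_kd_k$, $t_k>0$, that satisfies (\ref{tests}) and for which either $t_k\ge1$ or $g_{k+1}^{\T}d_k\ge\sigma_3g_k^{\T}d_k$.
\begin{itemize}
\item[(i)] If $\sup t_k<\infty$, all conclusions of Theorem~\ref{thm:main} hold.
\item[(ii)] If $f$ has an exponent less than $\frac23$ at every point of ${\cal L}$, the iterates have finite length and converge to a stationary point, with no bound on $t_k$.
\end{itemize}
\end{theorem}
\begin{proof}
Now $e=0$, $\delta=th$ and $\|s\|^2=t\delta b$. The curvature condition gives $(1-\sigma_3)h\le Lt\|d\|^2$. So in either case $t\ge(1-\sigma_3)/(L\bar b)$, and (\ref{stepB}) holds with a different constant. When $e=0$, the proofs of Lemmas~\ref{lem:good}--\ref{lem:count} and Theorem~\ref{thm:trace} do not use $t\le1$. All steps are regular. For (i), repeat the proof of Theorem~\ref{thm:main}.

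For (ii), choose a common exponent $\theta\in(\frac12,\frac23)$. We have $a_k\le\tr B_k\le\tr B_0+Mk$, and $b_k=O(k)$ by (\ref{dual}). Since $\|s_k\|=\delta_k\sqrt{a_kb_k}/\|g_k\|$, (\ref{block}) and (\ref{gradLow}) give
\[
\sum_{k\in J_i}\|s_k\|\le CN_i\epsilon_i^{1-\theta}\le C\epsilon_i^{2-3\theta}.
\]
This is summable, and the limit is stationary by (\ref{liminf}).
\end{proof}

\section{A counterexample without the KL property}\label{sec:example}

We consider Algorithm~\ref{alg} with $B_0=I$, $\dot d_k=0$ and the following safeguard, which is one of the choices permitted in \cite{yang26}:
\begin{equation}\label{binary}
z_k=y_k\ \text{ if this satisfies (\ref{safe})},\qquad z_k=s_k\ \text{ otherwise.}
\end{equation}
We call a step with $z=s$ a \emph{reset}. A step is a reset whenever $y^{\T}s<m\|s\|^2$ or $\|y\|>M\|s\|$. A reset gives $H_+=PHP+\bar s\bar s^{\T}$, where $\bar s=s/\|s\|$ and $P=I-\bar s\bar s^{\T}$. If $s$ is an eigenvector of $H$, this just replaces its eigenvalue by one.

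We first show that two steps can increase an eigenvalue of $H$ by a fixed amount, however large it already is. This is the linear growth that Theorem~\ref{thm:trace} allows.

\begin{lemma}\label{lem:pump}
Let $m<\frac12$ and let $c>0$ be sufficiently small, depending only on $m$ and $M$. In $\R^2$, let $H=\diag(1,\Lambda)$ and $g=-\rho(1,1/\Lambda)$, where $\Lambda\ge1$ and $\rho>0$. The unit step is then $s=\rho(1,1)$. One can choose $g_+$ so that $z=y$ and the next unit step is $s_+=-\rho(\mu,0)$, where
\[
c/2\le\mu\le5c,\qquad \|g_++s_+\|\le\tfrac12\|s_+\|.
\]
If the gradient after that step has norm at least $\rho$, then $s_+$ is a reset and it produces the matrix $\diag(1,\Lambda+c)$.
\end{lemma}
\begin{proof}
By scaling, let $\rho=1$. Put $\nu=1/\Lambda$ and let $(u,v)$ solve
\[
(1+c\nu)v=1+c\nu u,\qquad (1+c\nu+c\nu^2)v=(1-c-c\nu)u .
\]
Uniformly in $\nu\in(0,1]$, we have $u=1+c(1+\nu)^2+O(c^2)$ and $v=1+O(c^2)$. Take $y=(u,\nu v)$. As $c\to0$,
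\[
\frac{y^{\T}s}{\|s\|^2}\to\frac{1+\nu}2\ge\frac12,\qquad
\frac{\|y\|^2}{y^{\T}s}\to\frac{1+\nu^2}{1+\nu}\le1 .
\]
So $z=y$ for small $c$.

In the plane, a symmetric matrix $H_+$ is determined by the equation $H_+y=s$ and by its determinant, provided that $y^{\T}s\ne0$. For the BFGS update the determinant is $\det H\cdot s^{\T}Bs/y^{\T}s=(\Lambda+1)/(u+\nu v)$. Hence
\[
H_+=\begin{pmatrix}(1+c\nu^2v)/u&-c\nu\\-c\nu&\Lambda+c\end{pmatrix}.
\]
Indeed, by the first equation for $(u,v)$, this matrix maps $y$ to $s$ and has determinant $(\Lambda+c+c\nu)/u$. By the second equation this is the required value.

It follows that
\[
s_+=-H_+g-s=\big((1+c\nu^2v)/u-c\nu^2-1,\ 0\big)=\big(-c(1+\nu)^2+O(c^2),\ 0\big),
\]
while $g_+=g+y=(c(1+\nu)^2,0)+O(c^2)$. This gives the two estimates. If the following gradient has norm at least one, the next gradient difference has norm $1-O(c)$ or more, which exceeds $M\|s_+\|$. The step is then a reset along the first axis, and it yields $\diag(1,\Lambda+c)$.
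\end{proof}

\begin{theorem}\label{thm:example}
Let $0<m<\frac12$, $M>1$ and $\sigma_1\in(0,\frac12)$. There are a coercive function $f:\R^4\to\R$ with a globally Lipschitz gradient and a point $x_0$ with the following property. For every sufficiently large $\sigma_2$, including $\sigma_2=\infty$, Algorithm~\ref{alg} with $B_0=I$, $\dot d_k=0$ and (\ref{binary}) has $\sup\|H_k\|=\infty$, and its iterates have a cluster point at which $\|\nabla f\|=1$.
\end{theorem}
\begin{proof}
We prescribe the iterates and gradients and then interpolate. Let $e_1,\ldots,e_4$ be the coordinate vectors. Fix $c\le1/100$ as in Lemma~\ref{lem:pump}, with $1/c$ an integer. Put $A=M+3$, and for $j\ge1$ let
\[
\tau_j=2^{-j},\qquad \eta_j=2^{-j_0}8^{-j},\qquad \Lambda_j=\eta_j^{-2}.
\]
Here $j_0$ is a large integer. The constants below depend on neither $j$ nor $j_0$.

\emph{The iterates.} Cycle $j$ starts with $H=I$ at a point $(0,1,1,2\tau_j)+O(\eta_j)$. We take $x_0=(0,1,1,1)$. Write $\eta=\eta_j$ and $\Lambda=\Lambda_j$. All steps have $t=1$, except the step in (e).
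\begin{itemize}
\item[(a)] Move straight to $(0,0,0,\tau_j)$ in equal steps of length $\rho'\in[2A\eta^4,4A\eta^4]$, with $g=-s$. Each step but the last has $y=0$. The last is followed by a gradient of norm at least $\rho=A\rho'$. So all are resets and $H$ remains $I$.
\item[(b)] With this $\rho$, apply Lemma~\ref{lem:pump} $(\Lambda-1)/c$ times in the plane with basis $(e_1,-e_2)$, and then as many times in the plane with basis $(e_1,-e_3)$. This gives $H=\diag(1,\Lambda,\Lambda,1)$. The total length is $O(\rho\Lambda)=O(\eta^2)$.
\item[(c)] Take the steps $\rho e_1,2\rho e_1,4\rho e_1,\ldots$, with $g=-s$, and stop after the first one of length at least $\eta^2/(2A)$. Each step but the last has $y^{\T}s<0$. The last has length below $\eta^2/A$ and is followed by the gradient in (d). So all are resets and $H$ is unchanged.
\item[(d)] Let the gradient be $-\eta^2e_2$. The step is $e_2$, and it reaches a point $p_j=(0,1,0,\tau_j)+O(\eta^2)$. Let the gradient at $p_j$ be $-e_1-\eta e_3$. Then $y^{\T}s=\eta^2<m$, and the reset gives $H=\diag(1,1,\Lambda,1)$.
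\item[(e)] The direction at $p_j$ is $e_1+\eta^{-1}e_3$. We will arrange that backtracking selects $t=\eta$. Then $s=\eta e_1+e_3$ and $\delta=2\eta$. Let the next gradient be $-\eta_{j+1}^4w$, where $w=(e_1-\eta e_3)/\sqrt{1+\eta^2}$. Since $y^{\T}s=2\eta<m$, the step is a reset. The new matrix is the identity on $w^\perp$ and has eigenvalue $2/(1+\eta^2)$ along $w$.
\item[(f)] The next step is along $w$ and has length at most $2\eta_{j+1}^4$. It is followed by the first gradient of cycle $j+1$, whose norm is at least $2A\eta_{j+1}^4$. So it is a reset, and $H=I$ again.
\end{itemize}
Assign the values $f_k=\sum_{l\ge k}\delta_l$. They satisfy (\ref{armijo}), and they are $O(\eta_j)$ in cycle $j$.

\emph{Geometry.} Call the steps in (d) and (e) long and all others short. Let $S_j$ be the set of iterates after $p_{j-1}$ and before $p_j$, with $S_1$ starting at $x_0$. Consecutive points of $S_j$ are joined by short steps. By construction, a short step satisfies
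\begin{equation}\label{short}
\|g_k\|+\|g_{k+1}\|\le C\|s_k\|,\qquad \|s_k\|^2/C\le\delta_k\le C\|s_k\|^2 .
\end{equation}
A long step has $g_{k+1}^{\T}s_k=0$. Hence (\ref{slope}) holds at every step if $\sigma_2$ is large enough.

The linear function $(e_1-e_2-e_3)^{\T}x$ increases by at least $\|s_k\|/2$ on every short step, except the steps $s_+$ of Lemma~\ref{lem:pump}. Each of those has length at most $5c\rho$ and lies between two nonexceptional steps of length at least $\rho$. So in any run of two or more short steps, the exceptional ones have total length at most $10c\le\frac1{10}$ times that of the others. It follows that
\begin{equation}\label{chord}
\sum_{i=k}^{l-1}\|s_i\|\le C\|x_l-x_k\|\qquad(k<l,\ x_k,x_l\in S_j).
\end{equation}

The set $S_j$ lies within $O(\eta_j)$ of the segment $\{(0,u,u,\tau_j(1+u)):0\le u\le1\}$. Let $j_0$ be large and $i<j$. Then the distance from $S_i$ to $S_j$ and the distance from $p_i$ to $p_j$ are at least $\tau_i/C$. Every point $p_i$ is at distance at least $\frac12$ from all of the sets $S_1,S_2,\ldots$.

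\emph{Interpolation.} We claim that for all $k$ and $l$,
\begin{equation}\label{whitney}
\|g_l-g_k\|\le C\|x_l-x_k\|,\qquad |f_l-f_k-g_k^{\T}(x_l-x_k)|\le C\|x_l-x_k\|^2 .
\end{equation}
For two points of one set $S_j$, this follows from (\ref{short}) and (\ref{chord}). For points of $S_i$ and $S_j$ with $i<j$, the values and gradients are $O(\eta_i)$, and $\eta_i\le\tau_i^2$. For $p_i$ and $p_j$ with $i<j$, both left sides are again $O(\eta_i)$, because the gradients are $-e_1+O(\eta_i)$ and the first coordinates are $O(\eta_i)$. In the remaining case the points are at distance at least $\frac12$ and the data are bounded.

By Whitney's extension theorem \cite[Chapter VI]{stein70}, bounded data satisfying (\ref{whitney}) are the values and gradients of a function $\tilde f$ on $\R^4$ with a Lipschitz gradient. All iterates lie in the cube $\Omega=[-\frac14,\frac54]^4$. Let $\chi$ be smooth, equal to one near $\Omega$, and supported in $[-\frac12,\frac32]^4$. Define
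\[
f=\chi\tilde f+\operatorname{dist}(\cdot,\Omega)^2 .
\]
This function is coercive, has a Lipschitz gradient and matches the data.

In (e), $\eta$ is a power of two, and each trial point with $t\ge2\eta$ has third coordinate at least $\frac74$. There $f\ge\frac14>f(p_j)$, so these trials are rejected. The algorithm therefore generates the prescribed sequence. Finally, $\Lambda_j\to\infty$, $p_j\to e_2$ and $\nabla f(p_j)\to-e_1$.
\end{proof}

With $\sigma_2$ finite, this example satisfies Assumptions 1 and 3. So Assumption 2 cannot be dropped from Theorem~\ref{thm:main}, even if one only asks that the gradients tend to zero.

\section{Conclusions}\label{sec:concl}

Safeguarded BFGS, with a line search or an arc-search, converges to a single stationary point on smooth KL functions with bounded level sets. It has the KL rates of steepest descent, and it can be run so that it is superlinear at every nondegenerate minimizer of an analytic function. The safeguard does not bound the inverse matrices. What replaces such a bound is the identity (\ref{identity}), which controls the search directions on average.

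Three questions remain open. We do not know whether the exponent $\frac23$ in Theorem~\ref{thm:wolfe}(ii) is sharp, or whether Theorem~\ref{thm:example} holds with a twice continuously differentiable function. Our proof also does not cover the version of \cite{lf01} in which the shift is proportional to $\|g_k\|$.

\begin{thebibliography}{99}

\bibitem{ama05} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16 (2005), 531--547.

\bibitem{ab09} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program., 116 (2009), 5--16.

\bibitem{abs13} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program., 137 (2013), 91--129.

\bibitem{bst14} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program., 146 (2014), 459--494.

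\bibitem{bn89} R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26 (1989), 727--739.

\bibitem{curtis16} F. E. Curtis, A self-correcting variable-metric algorithm for stochastic optimization, Proc. 33rd International Conference on Machine Learning, 2016.

\bibitem{dai02} Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim., 13 (2002), 693--701.

\bibitem{dai13} Y.-H. Dai, A perfect example for the BFGS method, Math. Program., 138 (2013), 501--530.

\bibitem{diao26} R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

\bibitem{djyz26} L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009, 2026.

\bibitem{fgp15} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions and general convergence rates, J. Optim. Theory Appl., 165 (2015), 874--900.

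\bibitem{jjm24} Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo--Wolfe line search, arXiv:2404.16731, 2024.

\bibitem{kurdyka98} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier, 48 (1998), 769--783.

\bibitem{lf01} D.-H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, J. Comput. Appl. Math., 129 (2001), 15--35.

\bibitem{loj63} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, 87--89.

\bibitem{mascarenhas04} W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, Math. Program., 99 (2004), 49--61.

\bibitem{mt94} J. J. Mor\'e and D. J. Thuente, Line search algorithms with guaranteed sufficient decrease, ACM Trans. Math. Software, 20 (1994), 286--307.

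\bibitem{powell71} M. J. D. Powell, On the convergence of the variable metric algorithm, J. Inst. Math. Appl., 7 (1971), 21--36.

\bibitem{powell76} M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in Nonlinear Programming, SIAM--AMS Proc. 9, 1976, 53--72.

\bibitem{stein70} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{stp17} L. Stella, A. Themelis and P. Patrinos, Forward--backward quasi-Newton methods for nonsmooth optimization problems, Comput. Optim. Appl., 67 (2017), 443--487.

\bibitem{yang24} Y. Yang, A robust BFGS algorithm for unconstrained nonlinear optimization problems, Optimization, 73 (2024).

\bibitem{yang26} Y. Yang, An arc-search BFGS algorithm for unconstrained nonlinear optimization problems, arXiv:2606.01506, 2026.

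\end{thebibliography}

\end{document}
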